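\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\newcommand{\tv}{\tilde v}

\title{\bf Short Proofs for Approximate-EFX Allocations\\ with Few Value Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ agents with additive valuations, by algorithms that see how each agent ranks the goods and may ask for a few of her values. Filos-Ratsikas, Kalantzis and Voudouris proved that, for every $k\ge 1$, a full-information $\rho$-EFX algorithm can be turned into one that makes $O(n+k\log m)$ queries per agent and is $\rho/(2m^{1/(k+1)})$-EFX. We prove this theorem, for the same algorithm and with the same constants, in a few lines: one application of the pigeonhole principle replaces their induction and case analysis. We also give a short proof of a sharper form of their impossibility result, and we show that a different algorithm avoids the additive term $n$. Thus $O(\log^2 m)$ queries per agent suffice for a constant EFX approximation, for any number of agents, and deterministic algorithms need $\Omega(\log m)$ queries whenever $m\ge 2n$.
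\end{abstract}

\section{Introduction}

When goods cannot be split, some envy among the agents who share them may be unavoidable. \emph{Envy-freeness up to any good} (EFX) \citep{CKMPSW19} tolerates envy that disappears as soon as any one good is taken out of the envied bundle. Multiplicative approximations of EFX can be computed for all additive valuations, but the standard algorithms read the value of every agent for every good.

\citet{FKV26} asked how much of this numerical information is needed once the agents have ranked the goods. Their main theorem says that one can round most values down to a few thresholds, run any approximate-EFX algorithm on the rounded values, and lose little. The algorithm is simple. Its analysis is a long induction over the favorite goods of an agent, with several cases at each step. This suggests the following question.

\begin{quote}
\emph{Is there a direct reason why rounding the values preserves approximate EFX?}
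\end{quote}

\noindent We give such a reason, after fixing the model.

\subsection{The Model}

There are $n\ge 2$ agents and a set $G$ of $m\ge n$ goods. (With fewer goods, giving each to a different agent is EFX.) Agent $i$ has a value $v_i(g)\ge 0$ for each good $g$, and valuations are additive throughout: $v_i(S)=\sum_{g\in S}v_i(g)$. An \emph{allocation} $(X_1,\dots,X_n)$ partitions all of $G$ into possibly empty bundles. For $\alpha\in(0,1]$, it is \emph{$\alpha$-EFX} if
\[
v_i(X_i)\ge \alpha\cdot v_i(X_j\setminus\{g\})\qquad\text{for all } i\ne j \text{ and } g\in X_j .
\]
This condition is trivial when $|X_j|\le 1$.

An algorithm is given a ranking $\succ_i$ for each agent $i$, which lists the goods by non-increasing value, with ties broken by a fixed order. It may adaptively make \emph{value queries}, each of which reveals one number $v_i(g)$. A \emph{$k$-query algorithm} makes at most $k$ queries per agent. The goods whose value reaches, or exceeds, a given threshold form a prefix of $\succ_i$, so binary search finds them with $O(\log m)$ queries. A \emph{full-information} $\rho$-EFX algorithm receives all the values and returns a $\rho$-EFX allocation.

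\subsection{Our Contribution}

Our main contribution is a short, self-contained proof of the following result, which is Theorem~3.1 of \citet{FKV26} and Theorem~\ref{thm:virtual} below.

\begin{inftheorem}
For additive valuations and every $k\ge1$, a full-information $\rho$-EFX algorithm yields a $\frac{\rho}{2m^{1/(k+1)}}$-EFX algorithm that makes $O(n+k\log m)$ queries per agent.
\end{inftheorem}

Let $\tau$ be the value of an agent for the good she ranks in position $n-1$. Rounding changes her value for any set of goods by a bounded factor, plus an additive error proportional to $\tau$. So it is enough to show that her own bundle is worth at least $\rho\tau$. She has something to check only if another agent holds two or more goods. But then at most $n-2$ other agents hold singletons, too few to absorb her $n-1$ favorite goods. One of these goods is therefore hers or lies in a bundle with a second good, and both possibilities give the bound.

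The original proof instead tracks the favorite goods one at a time, to identify a worst-case allocation. It also compares whole bundles, so it must distinguish at every step whether the least valuable good of the envied bundle was rounded to zero. We remove a good \emph{before} estimating the rounding error, and this distinction never arises.

\citet{FKV26} pair their theorem with an impossibility result, and conclude that polylogarithmically many queries are necessary and sufficient for a constant approximation. We cover both directions of this conclusion, in a stronger form.

\begin{inftheorem}
For additive valuations, $O(\log^2 m)$ queries per agent suffice for a constant EFX approximation, whatever the number of agents. If $m\ge 2n$, every deterministic algorithm with a constant EFX approximation needs $\Omega(\log m)$ queries per agent.
\end{inftheorem}

The earlier bounds were $O(n+\log^2 m)$ and $\Omega(\log m/\log\log m)$. The lower bound is Corollary~\ref{cor:negative}, and the upper bound is Corollary~\ref{cor:free}. The proofs of our three theorems are independent of each other and use no cited results.

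\subsection{Related Work and Discussion}

The closest work is that of \citet{FKV26}, and we know of no other proof of their theorem. Algorithm~\ref{alg:virtual} is theirs. Both estimates in our analysis have counterparts in their proof: they bound the rounding error in a similar way, and they derive the bound $\rho\tau$ in their final case, after the induction. What we add is that this bound follows at once by counting and makes the other cases unnecessary. Our impossibility proof keeps their common ranking and their two main cases. It replaces their blocks of goods, and the subcases on which block is left unqueried, by a harmonic valuation and the AM--GM inequality.

The query model, and the technique of locating geometric thresholds by binary search, come from the work of \citet{ABFV21} on distortion in voting. In that setting, \citet{CF24} proved that deterministic mechanisms need $\Omega(\log m)$ queries for constant distortion. \citet{AFV26} recently matched this bound. Their lower bound for one-sided matching uses values inversely proportional to the sizes of geometrically growing blocks, which is similar in spirit to our harmonic valuation. \citet{OPS21} study fair division with value queries for bundles, when no rankings are given.

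With full information, \citet{AMN20} compute a $(\phi-1)$-EFX allocation for any number of agents with additive valuations, where $\phi$ is the golden ratio. \citet{AAAHST26} recently improved the factor to $1/\sqrt2$. Section~\ref{sec:free} builds on the envy-cycle elimination procedure of \citet{LMMS04}. It is known that this procedure gives $1/2$-EFX when started from an assignment of single goods in which nobody prefers an unallocated good; see \citep{AMN20,MS23,FMNP23}. Our addition there is a way to run it with a number of queries that does not depend on $n$.

\section{Query-Enhanced Algorithms}\label{sec:main}

Algorithm~\ref{alg:virtual} restates the algorithm of \citet{FKV26}. It learns the $n-1$ highest values of each agent and rounds her other values down.\footnote{A good outside the top $n-1$ that is worth exactly $\tau_i$ is rounded to $\tau_i/t$. This follows the verbal description in \citep{FKV26}; the pseudocode there has a strict inequality at this endpoint.}

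\begin{algorithm}[ht]
\caption{\textsc{$\rho$-Virtual-EFX} \citep{FKV26}}\label{alg:virtual}
\begin{algorithmic}[1]
\small
\State $t\gets m^{1/(k+1)}$
\For{each agent $i$}
  \State Query her top $n-1$ goods, and set $\tv_i(g)\gets v_i(g)$ for each of them.
  \State $\tau_i\gets$ the smallest of these $n-1$ values
  \State By binary search, find the goods that reach each of the thresholds $\tau_it^{-1},\dots,\tau_it^{-k}$.
  \State For each remaining good $g$, set $\tv_i(g)$ to the largest threshold it reaches, or to $0$ if it reaches none.
\EndFor
\State \Return the output of the full-information $\rho$-EFX algorithm on the additive valuations $\tv_1,\dots,\tv_n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{FKV26}]\label{thm:virtual}
For every integer $k\ge 1$ and every full-information $\rho$-EFX algorithm, Algorithm~\ref{alg:virtual} makes $O(n+k\log m)$ queries per agent and returns a $\frac{\rho}{2m^{1/(k+1)}}$-EFX allocation.
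\end{theorem}

\begin{proof}
Each agent answers $n-1$ direct queries and $k$ binary searches. Fix agents $i\ne j$ with $|X_j|\ge2$. For $i$, every good either loses at most a factor $t$ in the rounding, or is worth less than $\tau_it^{-k}=t\tau_i/m$. Hence
\begin{equation}\label{eq:round}
\tv_i(S)\le v_i(S)\le t\,\tv_i(S)+t\,\tau_i\qquad\text{for every } S\subseteq G .
\end{equation}
At most $n-2$ agents other than $i$ hold singletons, since $j$ does not. So one of the top $n-1$ goods of $i$, say $h$, lies in $X_i$ or in another bundle with at least two goods. In the latter case, apply $\rho$-EFX for $\tv_i$ to that bundle, removing a good other than $h$. Either way,
\begin{equation}\label{eq:own}
\tv_i(X_i)\ge\rho\,\tv_i(h)\ge\rho\,\tau_i .
\end{equation}
For any $g\in X_j$, inequalities \eqref{eq:round} and \eqref{eq:own} and $\rho$-EFX for $\tv_i$ now give
\[
v_i(X_j\setminus\{g\})\le t\,\tv_i(X_j\setminus\{g\})+t\,\tau_i
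\le \frac{2t}{\rho}\,\tv_i(X_i)\le \frac{2t}{\rho}\,v_i(X_i).\qedhere
\]
\end{proof}

For $k=\lceil\log_{1+\varepsilon}m\rceil$ we have $t\le1+\varepsilon$. Taking the $(\phi-1)$-EFX algorithm of \citet{AMN20} as the black box, we recover Corollary~3.2 of \citet{FKV26}.

\begin{corollary}\label{cor:positive}
For every constant $\varepsilon>0$, a $\frac{\phi-1}{2(1+\varepsilon)}$-EFX allocation can be computed with $O(n+\log^2m)$ queries per agent.
\end{corollary}

We turn to the impossibility result. The adversary fixes its answers in advance. Once it has seen the allocation, it picks one agent and rounds her unqueried values down or up to neighboring answers.

\begin{theorem}\label{thm:negative}
For every integer $k\ge1$, no deterministic $k$-query algorithm guarantees an $\alpha$-EFX allocation for any $\alpha>3\,(m-n+1)^{-1/(2k-1)}$.
\end{theorem}

\begin{proof}
Let $M=m-n+1$, $\beta=M^{-1/(2k-1)}$ and $c=\beta/k$. We may assume that $\beta<1/3$, and hence that $M>k$. All agents rank the goods in the tie-breaking order. Call the first $n-1$ goods \emph{top goods}, name the last of them $0$, and name the subsequent goods $1,\dots,M$. Queries are answered according to the valuation $w$ that equals $1$ on the top goods and has $w(p)=c/p$ for $p\ge1$.

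Let $(X_1,\dots,X_n)$ be the output. By revealing more values if necessary, we may assume that each agent has been queried for exactly $k$ of the goods $0,\dots,M$. The output stays the same if we give one agent any non-increasing valuation that agrees with her answers, and give $w$ to the others.

\medskip\noindent
{\bf Case 1: Some top good shares its bundle with another good.}
Choose an agent $i$ who holds no top good. Keep her values for the top goods. Give each good $p\ge1$ the value of her first queried good $q\ge p$, or $0$ if there is none. Each queried good $q\ge 1$ passes its value $c/q$ to at most $q$ goods, so $v_i(X_i)\le kc=\beta$. The bundle with the shared top good is worth at least $1$ to her after one of its other goods is removed. So the output is not $\alpha$-EFX for any $\alpha>\beta$.

\medskip\noindent
{\bf Case 2: Every top good forms a singleton bundle.}
Then $X_i=\{0\}$ and $X_j=\{1,\dots,M\}$ for some agents $i$ and $j$. Let $p_0<\dots<p_{k-1}$ be the goods among $0,\dots,M$ for which $i$ was queried, and set $p_k=M$. Give each good $p\in\{0,\dots,M\}$ the value of her last queried good $q\le p$ in this list, or $w(p_0)$ if there is none. The other top goods keep the value $1$. The goods $0,\dots,p_1-1$ are now worth $w(p_0)\in(0,1]$ each, so
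\[
\frac{v_i(X_j\setminus\{M\})}{v_i(X_i)}
\ \ge\ p_1-1+\sum_{s=1}^{k-1}(p_{s+1}-p_s)\,\frac{c}{p_s}
\ \ge\ \bigg(p_1+\sum_{s=1}^{k-1}\frac{c\,p_{s+1}}{p_s}\bigg)-2 .
\]
The $k$ terms in the large parentheses have product $c^{k-1}M\ge(k\beta)^{-k}$. By the AM--GM inequality, their sum is at least $1/\beta$. Since $1/\beta-2>1/(3\beta)$, the output is not $\alpha$-EFX for any $\alpha>3\beta$.
\end{proof}

Theorem~3.3 of \citet{FKV26} gives the bound $O(\sqrt k\cdot m^{-1/(2k-1)})$, and its proof takes $m$ large enough that $m-n+1=\Omega(m)$. In that regime, Theorem~\ref{thm:negative} gives the same bound without the factor $\sqrt k$. Solving for $k$, we obtain the following.

\begin{corollary}\label{cor:negative}
A deterministic $k$-query algorithm that guarantees $\alpha$-EFX, with $k\ge1$, satisfies
$2k-1\ge\frac{\log(m-n+1)}{\log(3/\alpha)}$. In particular, $k=\Omega(\log m)$ if $\alpha$ is a positive constant and $m\ge2n$.
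\end{corollary}

\section{Removing the Dependence on the Number of Agents}\label{sec:free}

The query bound of Corollary~\ref{cor:positive} is polylogarithmic in $m$ only if $n$ is. In this section we remove the term $n$, as well as the black box and the factor $\rho$. The idea is to keep the very valuable goods of each agent in separate bundles, so that her ranking suffices to compare those bundles.

Let $t=m^{1/(k+1)}$, $\delta=t-1$ and $L=\lceil\log_t(m/\delta)\rceil\ge1$. Algorithm~\ref{alg:free} starts by giving each agent one good, called a \emph{head}, and every bundle it forms has exactly one head. If $\tau_i$ is the value of agent $i$ for her initial good, then every non-head is worth at most $\tau_i$ to her. Call a good \emph{large} for $i$ if its value exceeds $\tau_it^L$; only heads can be large. The values of her other goods are rounded down to virtual values $\tv_i$.

The algorithm uses the following weak order of agent $i$ over the bundles with one head. Bundles with a large head come first, ordered by the position of their head in $\succ_i$. The other bundles follow, ordered by $\tv_i$. In this section, an agent \emph{envies} another if she strictly prefers the other's bundle in this order.

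\begin{algorithm}[ht]
\caption{\textsc{Pick-and-Eliminate}}\label{alg:free}
\begin{algorithmic}[1]
\small
\For{each agent $i$ in turn}
  \State Give $i$ her top-ranked unallocated good, and query its value $\tau_i$.
  \State Find her large goods by binary search.
  \State By binary search, round each other value $v_i(g)$ down to $\tv_i(g)\in\{0\}\cup\{\tau_it^{\ell}:\ell=-L,\dots,L\}$.
\EndFor
\While{some good is unallocated}
  \State As long as there is an envy cycle, give each agent on it the bundle she envies on that cycle.
  \State Add an unallocated good to the bundle of an agent whom nobody envies.
\EndWhile
\State \Return $(X_1,\dots,X_n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
For every integer $k\ge1$ and any number of agents, Algorithm~\ref{alg:free} makes $O(k\log m)$ queries per agent and returns a $\frac{1}{2m^{1/(k+1)}}$-EFX allocation.
\end{theorem}

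\begin{proof}
If $k<m$, then $\delta\ge(\ln m)/(k+1)\ge m^{-2}$. Hence $L\le3(k+1)$, and there are $O(k)$ binary searches per agent. If $k\ge m$, the query bound is trivial, as no value needs to be queried twice.

Resolving a cycle permutes the bundles and strictly improves every agent it affects. So after finitely many such steps no cycle remains, and some agent is unenvied. Moreover, neither kind of step ever lowers an agent's bundle in her own order.

Fix agents $i\ne j$ with $|X_j|\ge2$, and write $X_j=Y\cup\{h\}$, where $h$ is the last good added to this bundle. Nobody envied the holder of $Y$ when $h$ was added. So, in her order, $i$ weakly prefers $X_i$ both to $Y$ and to her initial good. We claim that
\begin{equation}\label{eq:free}
v_i(X_i)\ge\tau_i\qquad\text{and}\qquad v_i(Y)\le(t+\delta)\,v_i(X_i).
\end{equation}

\noindent
{\bf Case 1: The head of $X_i$ is large for $i$.}
Then $v_i(X_i)>\tau_it^L\ge\tau_i$. The head of $Y$ is worth at most as much as the head of $X_i$. The rest of $Y$ is worth at most $m\tau_i\le\delta\tau_it^L\le\delta\,v_i(X_i)$. Since $t\ge1$, this gives \eqref{eq:free}.

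\medskip\noindent
{\bf Case 2: The head of $X_i$ is not large for $i$.}
Then neither is the head of $Y$. The initial good of $i$ has virtual value $\tau_i$, so $v_i(X_i)\ge\tv_i(X_i)\ge\max\{\tau_i,\tv_i(Y)\}$. Every good of $Y$ loses at most a factor $t$ in the rounding, or is worth less than $\tau_it^{-L}\le\delta\tau_i/m$. Hence $v_i(Y)\le t\,\tv_i(Y)+\delta\tau_i$, which gives \eqref{eq:free}.

\medskip\noindent
Finally, $h$ is not a head, so $v_i(h)\le\tau_i$. By \eqref{eq:free}, $v_i(X_j)\le(t+\delta+1)\,v_i(X_i)=2t\,v_i(X_i)$.
\end{proof}

As before, we may take $k=\lceil\log_{1+\varepsilon}m\rceil$.

\begin{corollary}\label{cor:free}
For every constant $\varepsilon>0$ and any number of agents, a $\frac{1}{2(1+\varepsilon)}$-EFX allocation can be computed with $O(\log^2m)$ queries per agent.
\end{corollary}

\section{Future Directions}

Corollaries~\ref{cor:negative} and~\ref{cor:free} leave a gap of a factor $\log m$ for deterministic algorithms. The corresponding gaps in voting and matching were closed by avoiding a full binary search for every threshold \citep{AFV26}, and it would be interesting to know whether this is possible for EFX. Our impossibility proof chooses the valuations after seeing the queries and the output, so it also leaves open how many queries randomized algorithms need.

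\end{document}
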